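# TALL SECOND-ORDER CONE AND SMALL-BLOCK SEMIDEFINITE PROGRAMS IN ALMOST LINEAR TIME

Claude

*Autonomous unpublished manuscript*

We study linear optimization over a ball in $n$ variables, subject to second-order cone constraints and linear matrix inequalities of total dimension $d\ge n$. We give a randomized algorithm, in exact real arithmetic, that reaches tolerance $\varepsilon$ in feasibility and objective value in $O(\ln(1/\varepsilon))$ stages. For second-order cones of any dimension and matrix inequalities of bounded order, a stage costs $\tilde O(d^{\zeta}(nd+n^3))$ operations, for any fixed $\zeta>0$. This is almost linear in the dense input size $nd$ once $d\ge n^2$. Matrix inequalities of order up to $m$ multiply the first term by $m^{\omega-2}$ and the second by $m$, where $m^\omega$ is the charge for a matrix product or spectral decomposition. The method keeps the feasible set rounded using the matrix $\Sigma$ from Anstreicher's analysis of the volumetric barrier, and takes long steps by sampling the data.

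*Key words.* Semidefinite programming, second-order cone programming, volumetric barrier, randomized algorithm.

**1. Introduction.** Our subject is linear optimization over
$$\mathcal S=\Big\{x\in\mathbb R^n \;\Big|\; S(x)=\sum_{i=1}^n x_iA_i-C\succeq 0\Big\}$$
when the problem is *tall*, meaning that the order $m$ of the symmetric matrices $A_i$ and $C$ is much larger than $n$. Nesterov and Nemirovskii (1994) extended the volumetric barrier of Vaidya (1996) to this setting. Anstreicher (2000) proved that a combined volumetric-logarithmic barrier has parameter $450\sqrt{mn}$, compared with $m$ for the logarithmic barrier. Both works point to problems with many low-rank quadratic constraints as an application. Song and Zhang (2026), extending Lee and Sidford (2019), recently lowered the parameter to $O(n\ln^2(2mn))$.

These results reduce the number of iterations to about $\sqrt n$. A method that reads its data in every iteration then still costs $\sqrt n$ times the size of the input. We ask whether the whole problem can be solved in roughly the time needed to read it.

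Let $d$ be the dimension of the space in which the slack lies, so that the dense input has size about $nd$. For linear programming the answer is yes: van den Brand et al. (2020) obtain $\tilde O(nd+n^3)$ operations, improved to $\tilde O(nd+n^{2.5})$ by van den Brand et al. (2021). The closest nonlinear result known to us is that of Liu et al. (2025). They allow general convex blocks of *bounded dimension* and obtain $\tilde O(nd+n^6\sqrt d)$, which is nearly linear for $d\ge n^{10}$. For one dense semidefinite block with $n\le m$, Jiang et al. (2020) obtain $\tilde O(\sqrt m(nm^2+m^\omega))$, and Song and Zhang (2026) obtain $m^{\omega+o(1)}+n^{3/2+o(1)}m^2$. The preprint arXiv:2612.33657 gives further improvements for $n>\sqrt m$, including $m^{13/4+o(1)}$ when $n=\Theta(m)$.

We show that a tall problem costs little more to solve than to *scale once*, that is, to form the $n$ matrices $S^{-1/2}A_iS^{-1/2}$ one at a time. Up to a factor $d^\zeta$ and logarithms, the cost per digit is as follows.

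- For second-order cone constraints of any dimensions, including convex quadratic constraints given in factored form, it is $nd+n^3$.
- For semidefinite blocks of bounded order it is also $nd+n^3$. For these cones, the threshold for almost linear time drops from $d\ge n^{10}$ to $d\ge n^2$.
- For blocks of orders $m_1,\dots,m_p$ it is $n\sum_j m_j^\omega+n^3\max_j m_j$. In particular, if $\omega=2$, then one dense block with $n\le\sqrt m$ takes almost linear time.

The algorithm is randomized. We count exact arithmetic operations on dense data and do not analyze bit complexity. We claim no improvement for linear programming, or for a single large block at the present bound $\omega\le 9/4$ (OpenAI 2026). Unconditional almost linear time for a single large block remains open.

The proof has three ingredients. The first is a sampled first-order method that carries an explicit guess of the slack and samples only the error in that guess. The second is a centering procedure that needs only factor-two solutions of its subproblems. The third uses Anstreicher's matrix $\Sigma$ to set aside the directions of the slack that are already controlled, and then centers again for the remaining ones.

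Several tools are borrowed. The first-order method is stochastic mirror-prox (Nemirovski 2004, Juditsky et al. 2011). The sampling uses the randomized Hadamard transform (Ailon and Chazelle 2009) and the $\ell_2$ sampling of Clarkson et al. (2012). Garber and Hazan (2012) and Carmon et al. (2019) give related low-accuracy methods. Alternating first-order steps with rescaling is the scheme of Chubanov (2015) and Peña and Soheili (2017), and our outer loop is a method of centers as in Renegar (1988). Setting aside constraints of small leverage goes back to Vaidya (1996), and Song and Zhang (2026) also use $\Sigma$ to certify an inscribed ellipsoid.

Section 2 fixes notation and collects the facts we need. Section 3 states the main theorem and the two results on which it rests. These are proved in §4 and §5, and combined in §6.

**2. Preliminaries.** The data $A_i$ and $C$ lie in a space $\mathcal J=\mathcal J_1\oplus\dots\oplus\mathcal J_p$ of block-diagonal symmetric matrices. Each block has a dimension $d_j$, a rank $r_j$ and a cost $T_j$, and is of one of two kinds.

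- A *semidefinite block* consists of all symmetric matrices of order $m_j$. Here $d_j=m_j(m_j+1)/2$, $r_j=m_j$ and $T_j=m_j^\omega$.
- A *second-order block* represents a constraint $s_0\ge\|(s_1,\dots,s_q)\|_2$, with $q\ge1$. We identify $s$ with $s_0I+\sum_a s_a\Gamma_a$, where the $\Gamma_a$ are fixed symmetric, traceless, anticommuting matrices with $\Gamma_a^2=I$. The eigenvalues are $s_0\pm\|(s_1,\dots,s_q)\|_2$, with equal multiplicities. Here $d_j=T_j=q+1$ and $r_j=2$. Only the vector $s$ is stored.

Put
$$d=\sum_j d_j,\qquad r=\max_j r_j,\qquad T=\sum_j T_j\ge d,\qquad \mathcal W=nT+n^3r .$$
We assume throughout that $n\le d$.

The space $\mathcal J$ contains $I$, and is closed under $(A,B)\mapsto ABA$ and under functions of one matrix, such as the positive part $B_+$. We charge $O(T)$ for each such operation. Scalar operations, elementary functions, and uniform and Gaussian random numbers have unit cost. For second-order blocks the matrix operations have closed forms. For semidefinite blocks, exact spectral decomposition at cost $m_j^\omega$ is an idealization; Banks et al. (2023) give a finite-accuracy algorithm with essentially this cost. Factors $m_j^{o(1)}$ are absorbed in $d^\zeta$.

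For any block-diagonal matrix $B$, let $\tau_j(B)$ be the trace of its $j$th block divided by the order of that block. Define
$$\tau(B)=\sum_j\frac{d_j}{d}\tau_j(B),\quad \langle A,B\rangle=\tau(A^TB),\quad \|B\|=\langle B,B\rangle^{1/2},\quad \|B\|_1=\tau\big((B^TB)^{1/2}\big).$$
The spectral norm is $|B|$, and $\|\xi\|_H=(\xi^TH\xi)^{1/2}$. We write $B_j$ for $B$ with all blocks but the $j$th set to zero. All projections are orthogonal. From the definitions, $\tau(I)=1$, every nonzero projection $P\in\mathcal J$ has $\tau(P)\ge1/d$, and
$$|B_j|\le r\,\tau_j(B)\qquad\text{for } 0\preceq B\in\mathcal J. \tag{1}$$
Normalizing the usual coordinate basis gives an orthonormal basis $\Theta_1,\dots,\Theta_d$ of $\mathcal J$. A direct computation for each kind of block gives
$$\textstyle\sum_a\Theta_a^2=dI. \tag{2}$$

We fix an integer $\ell\ge2$. "With high probability" means with probability at least $1-\eta$, for a given $\eta$. The notation $\tilde O$ hides constants and powers of $\ln(d/\eta)$, both of which may depend on $\ell$.

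PROPOSITION 2.1. *There is an absolute constant $c_0$ for which the following hold when $d\ge2$.*

1. *For symmetric $B_a$ of order $m$ and independent random signs $\epsilon_a$, $\Pr(|\sum\epsilon_aB_a|\ge t)\le 2m\exp(-t^2/(2|\sum B_a^2|))$.*
2. *For independent random $B_a\in\mathcal J$, $\mathbf E|\sum(B_a-\mathbf EB_a)|^2\le c_0\ln d\,\sum\mathbf E|B_a|^2$.*
3. *Given a $d\times n$ matrix $A$, a matrix $H$ with $A^TA\preceq H\preceq2A^TA$ can be found with high probability in $\tilde O(nd+n^3)$ operations.*
4. *Let $v\in\mathbb R^m$ be random, with $\mathbf E(u^Tv)^4\le9(\mathbf E(u^Tv)^2)^2<\infty$ for all $u$. The mean of at least $c_0(m+\ln(1/\eta))$ independent copies of $vv^T$ is $\succeq\frac12\mathbf Evv^T$ with probability at least $1-\eta$.*

Parts 1, 3 and 4 are from Tropp (2012), Tropp (2011) and Oliveira (2016), respectively. For part 2, take $k=2\lceil\ln d\rceil$. On $\mathcal J$, the norm $\|B\|_k=\tau(B^k)^{1/k}$ lies between $d^{-1/k}|B|$ and $|B|$. It is a Schatten norm after the blocks are rescaled, so
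$$\|A+B\|_k^2+\|A-B\|_k^2\le2\|A\|_k^2+2(k-1)\|B\|_k^2$$
by Ball et al. (1994). Symmetrization and induction give the claim.

The next lemma compares three measures of how much of a subspace a positive semidefinite matrix covers.

LEMMA 2.2. *Let $P\in\mathcal J$ be a projection and $0\preceq B\in\mathcal J$. Put $B'=PB(I+B)^{-1}P$ and*
$$g=\tau(P)-\tau((P-B)_+),\qquad h=\tau(B'),\qquad \Delta=-\tau(\ln(I-B')).$$
*Then $h\le g\le4h$ and $h\le\Delta\le(1+\ln(1+|B|))h$.*

PROOF. Each eigenvalue $s$ of $B'$ lies in $[0,|B|/(1+|B|)]$, and $s\le-\ln(1-s)\le s(1-\ln(1-s))$. This gives the bounds on $\Delta$. Next, with minima over block-diagonal matrices,
$$g=\min_{0\preceq X\preceq I}\ \langle X,B\rangle+\langle I-X,P\rangle,\qquad h=\min_F\ \tau(F^TBF)+\|F-P\|^2 .$$
The first minimum is attained at a projection $X$, and taking $F=XP$ shows that $h\le g$.

The second is attained at $F=(I+B)^{-1}P$. Let $X$ be the spectral projection of $FF^T$ for $[1/4,\infty)$, so that $\langle X,B\rangle\le4\tau(F^TBF)$. Let $Y$ be the spectral projection of $F^TF$ for $(0,1/4)$. Then $PY=Y$, and
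$$\|(I-X)F\|=\|FY\|\le\tfrac12\|Y\|,\qquad \|Y\|\le\|F-P\|+\|FY\|.$$
Hence $\|(I-X)F\|\le\|F-P\|$, and $\langle I-X,P\rangle=\|(I-X)P\|^2\le4\|F-P\|^2$. Thus $g\le4h$. $\square$

**3. Main results.** Given $c\in\mathbb R^n$ and $R>0$, consider
$$z^*=\min\{c^Tx\mid S(x)\succeq0,\ \|x\|_2\le R\}, \tag{3}$$
and let $\sigma=|C|+R(\sum_i|A_i|^2)^{1/2}$.

THEOREM 3.1. *For every $\zeta>0$ there are a constant $k$ and a randomized algorithm with the following property, in the model of §2. Suppose that (3) is feasible, $n\le d$, and $0<\varepsilon,\eta\le1/3$. Put $K=\ln(1/\varepsilon)$. With probability at least $1-\eta$, the algorithm returns $x$ with*
$$\|x\|_2\le R,\qquad S(x)\succeq-\varepsilon\sigma I,\qquad c^Tx\le z^*+\varepsilon R\|c\|_2$$
*after $O\big(d^\zeta\,(nT+n^3r)\,K\ln^k(K/\eta)\big)$ operations.*

COROLLARY 3.2. *Under the same assumptions, and omitting the factor $K\ln^k(K/\eta)$, the cost is:*

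1. *$O(d^\zeta(nd+n^3))$ for second-order blocks of any dimensions together with semidefinite blocks of bounded order;*
2. *$O(d^\zeta(m^{1/4}nd+mn^3))$ if the semidefinite blocks have order at most $m$;*
3. *$O(nm^{2+\zeta})$ for one block of order $m\ge n^2$, provided that $\omega=2$.*

The corollary follows from $m_j^\omega\le2m_j^{\omega-2}d_j$ and $\omega\le9/4$.

We now define the invariant that the algorithm maintains. Write $A(\xi)=\sum_i\xi_iA_i$. When a point $x$ with $S=S(x)\succ0$ is understood, a bar denotes scaling at $x$, so $\bar B=S^{-1/2}BS^{-1/2}$. Let $H\succ0$, and let $e_1,\dots,e_n$ be an $H$-orthonormal basis. For a linear map $E:\mathbb R^n\to\mathcal J$, put
$$\nu(E;x,H)=\max\Big\{\max_{\|\xi\|_H\le1}|\bar E(\xi)|,\ \max_j\Big(\sum_i\tau_j(\bar E(e_i)^2)\Big)^{1/2}\Big\}.$$
This is a norm in $E$, and does not depend on the basis.

For $\lambda\ge1$, call $(x,H)$ a *$\lambda$-rounding* of $\mathcal S$ if
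$$\nu(A;x,H)\le1,\qquad n\|\bar A(\xi)\|^2\le\|\xi\|_H^2\quad\text{for all }\xi, \tag{4}$$
$$\|y-y'\|_H\le\lambda n,\qquad \tau(\bar S(y))\le\lambda\quad\text{for all }y,y'\in\mathcal S. \tag{5}$$
Since $\bar S(y)=I+\bar A(y-x)$, these conditions imply
$$|\bar S(y)|\le2\lambda n\qquad\text{for all } y\in\mathcal S. \tag{6}$$

LEMMA 3.3. *Let $S(x')\succeq\theta S(x)$, with $0<\theta\le1$, and let $H'\succeq H$. Then $\nu(E;x',H')\le\nu(E;x,H)/\theta$. If $(x,H)$ is a $\lambda$-rounding, then $(x',\theta^{-2}H)$ is a $(\lambda/\theta)$-rounding. The last statement also holds for the set defined by $S'(\cdot)=S(\cdot)-C'$, where $C'\succeq0$, if $S'(x')\succeq\theta S(x)$.*

PROOF. The new scaling replaces $\bar B$ by $F^T\bar BF$, where $F=S(x)^{1/2}S'(x')^{-1/2}$ has $|F|^2\le1/\theta$. This multiplies spectral norms, blockwise Frobenius norms, and traces of positive semidefinite matrices by at most $1/\theta$. Increasing $H$ cannot increase $\nu$. Subtracting $C'$ only decreases the feasible set and the slacks. $\square$

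The first supporting result makes a long step from a rounding.

THEOREM 3.4. *Suppose we are given a $\lambda$-rounding $(x,H)$ with $\lambda\le d$, a projection $P\in\mathcal J$ with $\pi=\tau(P)>0$, and a number $M\ge1$. For $y\in\mathcal S$ let*
$$G(y)=M-\pi^{-1}\tau\big((MP-\bar S(y))_+\big),\qquad G^*=\max_{\mathcal S}G .$$
*With high probability, a point $y\in\mathcal S$ with $G(y)\ge G^*/2$ can be found in $\tilde O(\lambda^2\mathcal W)$ operations.*

For diagonal data, $G(y)$ is the average of $\min\{M,s_i(y)/s_i(x)\}$ over the constraints selected by $P$.

The second result repairs a rounding that has deteriorated. Define
$$\beta=\lceil d^{1/\ell}\rceil,\qquad b=1+\ln(1+d^2),\qquad \Lambda=2b(16b)^{2\ell},\qquad \lambda_*=72\,\ell\,108^\ell\beta\Lambda .$$
Thus $\lambda_*=\tilde O(d^{1/\ell})$. We assume from now on that $4\cdot3^\ell\lambda_*\le d$. This can be arranged by appending copies of the constraint $1\ge0$, in a number that depends only on $\ell$.

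THEOREM 3.5. *Given a $2\lambda_*$-rounding of $\mathcal S$, a $\lambda_*$-rounding can be found with high probability in $\tilde O(d^{3/\ell}\mathcal W)$ operations.*

**4. The sampled step.** We prove Theorem 3.4. For $0<\theta\le1$ let
$$\mathcal Y_\theta=\{Y\in\mathcal J\mid 0\preceq Y\preceq I/\theta,\ \tau(Y)\le1\},\qquad \phi_\theta(B)=\max_{Y\in\mathcal Y_\theta}\langle Y,B\rangle .$$
Then $v(y)=\phi_{1/d}(-\bar S(y))$ is the least $v\ge0$ with $\bar S(y)+vI\succeq0$.

For $y\in\mathcal S$, the positive eigenspace of $MP-\bar S(y)$ has, in each block, dimension at most the rank of $P$ in that block. Therefore
$$G(y)=M-\phi_\pi(MP-\bar S(y)),$$
and we use this formula to extend $G$ to a concave function on $\mathbb R^n$. We have $G(x)=1$. Taking $Y=P/\pi$ and using (6) gives $G^*\le2\lambda n$.

By trying all powers of two between $1$ and $4\lambda n$, we may assume that we know $\kappa$ with $G^*\le\kappa\le2G^*$. Put
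$$F(y)=v(y)+(G^*-G(y))/\kappa .$$

LEMMA 4.1. *For any $\hat y\in\mathbb R^n$, $F(\hat y)\ge0$. If $v=v(\hat y)$, then $y=(\hat y+vx)/(1+v)\in\mathcal S$. If also $F(\hat y)\le1/4$, then $G(y)\ge G^*/2$.*

PROOF. We have $\bar S(y)=(\bar S(\hat y)+vI)/(1+v)\succeq0$. Concavity gives $G(\hat y)\le(1+v)G(y)\le(1+v)G^*$, so $F(\hat y)\ge v(1-G^*/\kappa)\ge0$. If $F(\hat y)\le1/4$, then
$$(1+v)G(y)\ge G(\hat y)\ge G^*-\kappa/4+\kappa v\ge(1+v)G^*/2.\qquad\square$$

Write $y=x+\lambda nu$, and let $z=(u,Z,X,Y)$ range over
$$\mathcal Z=\{\|u\|_H\le1\}\times\mathcal Y_{1/(2n)}\times\mathcal Y_{1/d}\times\mathcal Y_\pi .$$
The matrix $\lambda Z$ is our guess of the slack, and $E=E(z)=\bar S(y)-\lambda Z$ is its error. Define
$$\mathcal L(u,Z;X,Y)=\tfrac12\|E\|^2-\langle X,\bar S(y)\rangle+\kappa^{-1}\big(\langle Y,MP-\bar S(y)\rangle+G^*-M\big).$$
This function is convex in $(u,Z)$ and affine in $(X,Y)$. Its maximum over $(X,Y)$ is $\frac12\|E\|^2+F(y)$. The quadratic term will pay for the sampling noise.

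Let $y^*=x+\lambda nu^*$ maximize $G$ on $\mathcal S$, and put $Z^*=\bar S(y^*)/\lambda$. By (5) and (6), the pair $(u^*,Z^*)$ is admissible. It has $E=0$ and $F(y^*)=0$, so
$$\mathcal L(u^*,Z^*;X,Y)\le0\qquad\text{for all }X,Y. \tag{7}$$

Let $\bar A^*$ be the adjoint of $\bar A$. The gradient of $\mathcal L$, with signs reversed for $X$ and $Y$, is
$$\Phi(z)=\Big(\lambda n\,\bar A^*(E-X-Y/\kappa),\ -\lambda E,\ \lambda Z+E,\ (\lambda Z+E-MP)/\kappa\Big). \tag{8}$$
We use the norm
$$\|z\|_{\mathcal Z}^2=\|u\|_H^2+\|Z\|_1^2+\|Z\|^2/n+\|X\|_1^2+\|Y\|_1^2 .$$
Its dual satisfies $\|(a,B_1,B_2,B_3)\|_*^2\le\|a\|_{H^{-1}}^2+\sum_i|B_i|^2$.

Let $\mathcal D(z,z')$ be the sum of $\frac12\|u-u'\|_H^2$ and the divergences
$$\mathcal D(Y,Y')=\tau(Y\ln Y-Y\ln Y'-Y+Y')$$
of the three matrix components. The starting point $z_1=(0,I,I,I)$ has $\mathcal D(z,z_1)\le\Omega:=4+3\ln(2d)$ for all $z\in\mathcal Z$. Let $\mathrm{Prox}_{z'}(f)$ be the minimizer of $\langle f,z\rangle+\mathcal D(z,z')$ over $\mathcal Z$, and put $L=5\lambda^2n$.

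LEMMA 4.2. *For $z,z'\in\mathcal Z$, with the matrix components of $z'$ positive definite,*
$$\mathcal D(z,z')\ge\tfrac18\|z-z'\|_{\mathcal Z}^2,\qquad \|E(z)-E(z')\|^2\le2\lambda^2n\|z-z'\|_{\mathcal Z}^2,$$
*and $\|\Phi(z)-\Phi(z')\|_*\le L\|z-z'\|_{\mathcal Z}$. Given $H^{-1}$, one evaluation of $\mathrm{Prox}$ costs $\tilde O(T+n^2)$.*

PROOF. For $s,t\in(0,1/\theta]$, the quantity $s\ln(s/t)-s+t$ is at least $(\sqrt s-\sqrt t)^2$ and at least $\theta(s-t)^2/2$. Expand $Y,Y'\in\mathcal Y_\theta$ in spectral projections $P_i$ and $P_k'$, and sum these inequalities with the weights $\tau(P_iP_k')\ge0$. This gives
$$\mathcal D(Y,Y')\ge\|Y^{1/2}-Y'^{1/2}\|^2,\qquad \mathcal D(Y,Y')\ge\tfrac\theta2\|Y-Y'\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\|Y-Y'\|_1\le\|Y^{1/2}+Y'^{1/2}\|\,\|Y^{1/2}-Y'^{1/2}\|\le2\|Y^{1/2}-Y'^{1/2}\|.$$
The first inequality follows, on averaging the two bounds for the component $Z$.

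By (4), $\|E(z)-E(z')\|\le\lambda\sqrt n\,\|u-u'\|_H+\lambda\|Z-Z'\|$, which gives the second inequality. The quadratic term of $\mathcal L$ therefore contributes at most $2\lambda^2n$ to the Lipschitz constant of $\Phi$. Since $|\bar A(u)|\le\|u\|_H$, the bilinear terms contribute at most $2\sqrt2\lambda n$.

The $u$ component of $\mathrm{Prox}$ is a product with $H^{-1}$ followed by a radial truncation. By the optimality conditions, a matrix component is $\min\{1/\theta,\ s\exp(\ln Y'-f)\}$. Here the minimum is applied to eigenvalues, and $s\le1$ is the largest number for which $\tau$ of the result is at most one. One spectral decomposition and a sort find $s$, and the result is positive definite. $\square$

LEMMA 4.3. *A preprocessing step of cost $\tilde O(\mathcal W)$ succeeds with probability at least $3/4$. If it succeeds, then for any $z\in\mathcal Z$ we can draw, in $\tilde O(T+n^2r)$ operations, an unbiased estimate $\hat\Phi(z)$ with*
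$$\mathbf E\|\hat\Phi(z)-\Phi(z)\|_*^2\le L\,(1+\|E(z)\|^2). \tag{9}$$

PROOF. Compute $H^{-1}$ and the matrices $\bar A_i$. Let $d'\in[d,2d)$ be a power of two, let $(h_{la})$ be the Walsh–Hadamard sign matrix of order $d'$, and draw random signs $\epsilon_a$. Put $U_l=\sum_{a\le d}h_{la}\epsilon_a\Theta_a$. For a uniformly random index $l$ and any $E\in\mathcal J$,
$$\mathbf E\,\langle U_l,E\rangle U_l=E,\qquad \mathbf E\,\langle U_l,E\rangle^2=\|E\|^2 .$$
We store all the vectors $\bar A^*U_l$, using $n$ fast transforms. The preprocessing succeeds if, for a suitable absolute constant $c_1$ and all $l$,
$$|U_l|^2\le c_1d\ln d,\qquad \|\bar A^*U_l\|_{H^{-1}}^2=\sum_i\langle\bar A(e_i),U_l\rangle^2\le c_1\ln d. \tag{10}$$

On second-order blocks, $U_l$ always has norm at most $\sqrt{2d}$. On semidefinite blocks we apply Proposition 2.1(1) and (2). For the second bound we apply Proposition 2.1(1) to each scalar $\langle\bar A(e_i),U_l\rangle$, and use $\sum_i\|\bar A(e_i)\|^2\le1$, from (4). A union bound gives (10) with probability at least $3/4$.

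Given $z$, draw $N$ independent uniform indices $l$, and let $\hat E$ be the mean of $\langle U_l,E\rangle U_l$. Proposition 2.1(2) and (10) give
$$\mathbf E|\hat E-E|^2\le\frac{c_0c_1d\ln^2d}{N}\|E\|^2,\qquad \mathbf E\|\bar A^*(\hat E-E)\|_{H^{-1}}^2\le\frac{c_1\ln d}{N}\|E\|^2 .$$
Since $\langle U_l,E\rangle=\langle U_l,I-\lambda Z\rangle+\lambda n(\bar A^*U_l)^Tu$, we obtain $\hat E$ and $\bar A^*\hat E$ from two fast transforms and $O(nN)$ further operations.

It remains to estimate $\bar A^*V$, where $V=X+Y/\kappa\succeq0$ has $\tau(V)\le2$. Let $v_a=\langle\Theta_a,V\rangle$. Choose a nonzero coordinate $a$, lying in block $j$, with probability
$$p_a=\frac{\tau(V_j)}{\tau(V)}\,\frac{v_a^2}{\|V_j\|^2},$$
and return $(v_a/p_a)\bar A^*\Theta_a$. This estimate is unbiased. By (4), the sum of $\|\bar A^*\Theta_a\|_{H^{-1}}^2$ over block $j$ is at most $d_j/d$. Using (1), the second moment is therefore at most
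$$\tau(V)\sum_{j:V_j\ne0}\frac{\|V_j\|^2}{\tau(V_j)}\frac{d_j}{d}\le\tau(V)\sum_j|V_j|\frac{d_j}d\le r\,\tau(V)^2\le4r .$$
We average $N$ such estimates, at cost $\tilde O(d+nN)$.

Substituting both estimates into (8), we find that the left side of (9) is
$$O\big(\lambda^2N^{-1}(d+n^2r)\ln^2d\big)\,(1+\|E\|^2).$$
Thus (9) holds for some $N=O((d/n+nr)\ln^2d)$, which gives the stated cost. $\square$

PROOF OF THEOREM 3.4. Condition on successful preprocessing. With $\alpha=1/(200L)$ and fresh samples for each estimate, iterate
$$w_t=\mathrm{Prox}_{z_t}(\alpha\hat\Phi(z_t)),\qquad z_{t+1}=\mathrm{Prox}_{z_t}(\alpha\hat\Phi(w_t)),\qquad t=1,\dots,J,$$
where $J=\lceil40\Omega/\alpha\rceil$. Let $f_t$ and $f_t'$ be the estimation errors at $w_t$ and $z_t$, and let $s_t=\|w_t-z_t\|_{\mathcal Z}$. The optimality conditions for the two steps give, for every $z\in\mathcal Z$,
$$\begin{aligned}
\alpha\langle\hat\Phi(w_t),w_t-z\rangle\le{}&\mathcal D(z,z_t)-\mathcal D(z,z_{t+1})\\
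&+\alpha\langle\hat\Phi(w_t)-\hat\Phi(z_t),w_t-z_{t+1}\rangle-\mathcal D(z_{t+1},w_t)-\mathcal D(w_t,z_t).
\end{aligned}$$
By Lemma 4.2, the second line is at most
$$6\alpha^2\big(L^2s_t^2+\|f_t\|_*^2+\|f_t'\|_*^2\big)-s_t^2/8 .$$

For the analysis only, define $q_1=z_1$ and $q_{t+1}=\mathrm{Prox}_{q_t}(-\alpha f_t)$. In the same way,
$$\alpha\langle f_t,z-q_t\rangle\le\mathcal D(z,q_t)-\mathcal D(z,q_{t+1})+2\alpha^2\|f_t\|_*^2 .$$
Also $\mathbf E\langle f_t,q_t-w_t\rangle=0$. Put $a_t=\mathbf E\|E(w_t)\|^2$. From (9) and Lemma 4.2,
$$\mathbf E\|f_t\|_*^2\le L(1+a_t),\qquad \mathbf E\|f_t'\|_*^2\le L(1+2a_t+L\,\mathbf Es_t^2).$$
Now sum over $t$. The total coefficient of $\mathbf Es_t^2$ is $12\alpha^2L^2-1/8<0$, so
$$\mathbf E\max_{z\in\mathcal Z}\frac1J\sum_t\langle\Phi(w_t),w_t-z\rangle\le\frac{2\Omega}{\alpha J}+\frac{\alpha L}J\sum_t(14+20a_t)\le\frac18+\frac1{10J}\sum_ta_t. \tag{11}$$

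On the other hand, take $z=(u^*,Z^*,X,Y)$. By convexity and (7), $\langle\Phi(w_t),w_t-z\rangle$ is at least $\mathcal L(u_t,Z_t;X,Y)$, where $u_t$ and $Z_t$ are the components of $w_t$. Let $\hat y=x+(\lambda n/J)\sum_tu_t$. Averaging over $t$ and maximizing over $(X,Y)$ shows that the left side of (11) is at least
$$\mathbf EF(\hat y)+\frac1{2J}\sum_ta_t .$$
Hence $\mathbf EF(\hat y)\le1/8$.

By Lemma 4.1 and Markov's inequality, one run with the correct $\kappa$ succeeds with probability at least $3/8$. We make $O(\ln(1/\eta))$ independent runs for each candidate $\kappa$, evaluate $G$ exactly at the resulting points of $\mathcal S$, and keep the best. Each run has $J=\tilde O(\lambda^2n)$ iterations of cost $\tilde O(T+n^2r)$. $\square$

**5. Centering and the matrix Σ.** We prove Theorem 3.5. Let $Q\in\mathcal J$ be a projection with $\pi=\tau(Q)>0$. At an interior point $x$, let $P_Q(x)\in\mathcal J$ be the projection onto the range of $\bar Q$. Scaling preserves the rank of each block, so $\tau(P_Q(x))=\pi$. The next lemma finds an approximate center for the part of the slack that $Q$ selects.

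LEMMA 5.1. *Let $(x,H)$ be a $\lambda$-rounding with $6\lambda\le d$. With high probability, in $\tilde O(\beta\lambda^2\mathcal W)$ operations, we can find $x'$ such that $S(x')\succeq S(x)/3$ and, with scaling at $x'$,*
$$\langle P_Q(x'),\bar S(y)\rangle\le\Lambda\pi\qquad\text{for all } y\in\mathcal S. \tag{12}$$

PROOF. For $S\succ0$ let
$$\psi(S)=-\pi^{-1}\tau\big(\ln(QS^{-1}Q+I-Q)\big).$$
This function is nondecreasing in the semidefinite order, and $\psi(sS)=\psi(S)+\ln s$. For $0<\delta\le1$ define
$$\Psi_\delta(x)=\delta^{-1}\max_{y\in\mathcal S}\big[\psi(S(x)+\delta S(y))-\psi(S(x))\big].$$
We call the bracketed quantity the *gain* of $y$ at $x$.

In one block, let the columns of $V$ be an orthonormal basis for the range of $Q$. Write $S(x)^{-1/2}V=UD$, with $U^TU=I$ and $D$ square, and let $B=\delta\bar S(y)$. Then
$$V^T(S(x)+\delta S(y))^{-1}V=D^TU^T(I+B)^{-1}UD .$$
Taking determinants shows that the gain is $\Delta/\pi$, with $\Delta$ as in Lemma 2.2 for $P=P_Q(x)$.

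Every base point that we visit will have slack at least one third of the initial slack. By Lemma 3.3 it then carries a $3\lambda$-rounding, and (6) gives $|\bar S(y)|\le d^2$. Take $M=1/\delta$ in Theorem 3.4, so that $G(y)=g/(\delta\pi)$. Lemma 2.2 shows that the gain lies between $\delta G(y)/4$ and $\delta bG(y)$. Consequently $\Psi_1\le b$, and Theorem 3.4 finds a point whose gain is at least
$$\delta\,\Psi_\delta(x)/(8b). \tag{13}$$

We next pass from a scale $\delta$ to the scale $\delta'=\delta/(2\beta)$. Starting at the current point $x_0$, make $\beta$ steps
$$x_{i+1}=(x_i+\delta'y_i)/(1+\delta'),$$
where $y_i$ satisfies (13) at $x_i$ for the scale $\delta'$. The gains telescope, and their sum is
$$\psi\big((1+\delta')^\beta S(x_\beta)\big)-\psi(S(x_0))=\psi\big(S(x_0)+sS(\tilde y)\big)-\psi(S(x_0)).$$
Here $\tilde y$ is a convex combination of the $y_i$, and $s=(1+\delta')^\beta-1\le e^{\delta/2}-1\le\delta$. The sum is therefore at most $\delta\Psi_\delta(x_0)$.

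Choose the index $i$ with the smallest gain. That gain is at most $2\delta'\Psi_\delta(x_0)$, so (13) gives
$$\Psi_{\delta'}(x_i)\le16b\,\Psi_\delta(x_0).$$
We continue from $x_i$.

Perform $2\ell$ such passages, beginning with $\delta=1$. A passage from scale $\delta$ shrinks the slack by a factor of at most $e^{\delta/2}$, and the scales sum to at most 2. The total shrinkage is thus less than 3, as required above.

At the final point $x'$ we have $\delta\le d^{-2}$ and $\Psi_\delta(x')\le\Lambda/2$. Then $B=\delta\bar S(y)\preceq I$, so $\Delta\ge h\ge\langle P,B\rangle/2$. This gives (12). $\square$

For a linear map $B:\mathbb R^n\to\mathcal J$ and $H\succ0$, define
$$\Sigma(B,H)=\sum_iB(e_i)^2,$$
where the $e_i$ are $H$-orthonormal. When $B=\bar A$ and $H$ is the Hessian of the logarithmic barrier, this is the matrix $\Sigma$ of Anstreicher (2000, §4). It does not depend on the basis, because it equals $\mathbf EB(\xi)^2$ for $\xi\sim N(0,H^{-1})$. Choosing $e_1$ parallel to a given $\xi$ shows that
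$$B(\xi)^2\preceq\|\xi\|_H^2\,\Sigma(B,H). \tag{14}$$
Forming $\Sigma$ exactly would exceed our budget, but an upper bound suffices.

LEMMA 5.2. *Given $B$, $H$, and $\pi>0$ with $\tau(\Sigma(B,H))\le\pi$, we can find, with high probability and in $\tilde O(\mathcal W)$ operations, a matrix $\tilde\Sigma\in\mathcal J$ with $\Sigma(B,H)\preceq\tilde\Sigma$ and $\tau(\tilde\Sigma)\le8\pi$.*

PROOF. Draw $\tilde O(r)$ independent vectors $\xi_a\sim N(0,H^{-1})$, to be shared by all blocks.

For a semidefinite block, use $\tilde O(m_j)$ of them. Put $v_a=B(\xi_a)_jz_a$, where the $z_a\in\mathbb R^{m_j}$ are independent standard Gaussian vectors. Then $\mathbf Ev_av_a^T=\Sigma_j$. Each $u^Tv_a$ is a bilinear form in two independent Gaussian vectors, so it satisfies the moment condition of Proposition 2.1(4). Let $\tilde\Sigma_j$ be twice the mean of the $v_av_a^T$. To compute the $v_a$, multiply each of the $n$ coefficient matrices of the block by the matrix with columns $z_a$, and then combine columns. This costs $\tilde O(nm_j^\omega)$.

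For a second-order block, use $\tilde O(1)$ vectors. Let $\tilde\Sigma_j$ be the identity times four times the mean of $\tau_j(B(\xi_a)^2)$. These are nonnegative Gaussian quadratic forms, whose second moment is at most three times their squared mean. Proposition 2.1(4) applies to their square roots, and $\Sigma_j\preceq2\tau_j(\Sigma)I$.

By a union bound, $\Sigma\preceq\tilde\Sigma$ with high probability. Also $\mathbf E\tau(\tilde\Sigma)\le4\pi$. We repeat until $\tau(\tilde\Sigma)\le8\pi$, which takes $O(\ln(1/\eta))$ trials with high probability, and include these trials in the union bound. $\square$

PROOF OF THEOREM 3.5. Let $(x_{-1},H)$ be the given $\lambda$-rounding, where $\lambda=2\lambda_*$. Set $Q_0=I$. For $k=0,1,\dots$, while $Q_k\neq0$, put $\pi_k=\tau(Q_k)$ and do the following.

1. Apply Lemma 5.1 to $Q_k$, starting at $x_{k-1}$, to obtain $x_k$. With scaling at $x_k$, put $P=P_{Q_k}(x_k)$ and $B(\xi)=P\bar A(\xi)P$.
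2. Use Proposition 2.1(3) to find $H_k$ such that, for all $\xi$,
$$\frac n{\pi_k}\|B(\xi)\|^2\le\|\xi\|_{H_k}^2-\lambda^{-2}\|\xi\|_H^2\le\frac{2n}{\pi_k}\|B(\xi)\|^2. \tag{15}$$
3. By (15), $\tau(\Sigma(B,H_k))\le\pi_k$. Obtain $\tilde\Sigma$ from Lemma 5.2, and let $P'$ be its spectral projection for $(8\beta,\infty)$.
4. Let $Q_{k+1}$ be the projection onto the range of $S(x_k)^{1/2}P'S(x_k)^{1/2}$.

We have $\tau(Q_{k+1})=\tau(P')<\pi_k/\beta$. A nonzero projection has $\tau\ge1/d$, so the loop ends after at most $\ell$ rounds. Round $k$ starts from a $3^k\lambda$-rounding, by Lemma 3.3, and our assumption on $d$ ensures that Lemma 5.1 applies. The total cost is $\tilde O(\beta\lambda^2\mathcal W)=\tilde O(d^{3/\ell}\mathcal W)$.

Let $x'$ be the last point found, and put
$$\hat H=\sum_kH_k,\qquad \gamma=2\cdot6^\ell\sqrt\beta .$$
We show that $(x',\gamma^2\hat H)$ is a $\lambda_*$-rounding.

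*Verification of (4).* We construct splittings $A=E_k+F_k$ in which every $F_k(\xi)$ has its range inside the range of $Q_k$. Start with $E_0=0$. In round $k$, define $F_{k+1}$ by $\bar F_{k+1}=P'BP'$. The range condition gives $\bar F_k=P\bar F_kP$, and hence
$$\bar E_{k+1}=(\bar E_k-P\bar E_kP)+B(I-P')+(I-P')BP'. \tag{16}$$

Let $\nu_k=\nu(E_k;x_{k-1},\hat H)$. By Lemma 3.3, the first term of (16) contributes at most $6\nu_k$ to $\nu_{k+1}$. Next,
$$(I-P')\,\Sigma(B,H_k)\,(I-P')\preceq8\beta I .$$
With (14), this gives $|B(\xi)(I-P')|\le\sqrt{8\beta}\,\|\xi\|_{H_k}$. Applying $\tau_j$ gives the same bound for the blockwise Frobenius quantity in the definition of $\nu$. The last term of (16) is the transpose of $P'B(I-P')$, so it obeys both bounds as well. Since $\hat H\succeq H_k$,
$$\nu_{k+1}\le6\nu_k+6\sqrt\beta .$$

Thus $\nu_k\le\gamma$ for all $k\le\ell$. When the loop ends, $F_k=0$, so $\nu(A;x',\gamma^2\hat H)\le1$.

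In round 0 we have $P=I$, and $S(x')\succeq3^{-\ell}S(x_0)$. With scaling at $x'$, (15) therefore gives
$$n\|\bar A(\xi)\|^2\le9^\ell\|\xi\|_{H_0}^2\le\gamma^2\|\xi\|_{\hat H}^2 .$$

*Verification of (5).* From (12) in round 0, $\tau(\bar S(y))\le3^\ell\Lambda\le\lambda_*$ at $x'$, for all $y\in\mathcal S$. In round $k$, (6) and (12) give
$$\|P\bar S(y)P\|^2\le|\bar S(y)|\,\langle P,\bar S(y)\rangle\le2\cdot3^\ell\lambda n\Lambda\pi_k .$$
Now $B(y-y')$ is the difference of two such positive semidefinite matrices, so its squared norm is at most twice this bound. By (15) and (5),
$$\|y-y'\|_{H_k}^2\le8\cdot3^\ell\lambda\Lambda n^2+n^2\le9\cdot3^\ell\lambda\Lambda n^2 .$$
Summing over $k$, we obtain
$$\gamma^2\|y-y'\|_{\hat H}^2\le36\,\ell\,108^\ell\beta\Lambda\lambda n^2=\lambda_*^2n^2.\qquad\square$$

**6. Complexity.** It remains to turn roundings into progress in the objective.

LEMMA 6.1. *Suppose that $\mathcal S$ has a scalar constraint $s(y)\ge0$, and let $s^*=\max_{\mathcal S}s$. Given a $\lambda_*$-rounding, we can find $\delta\ge s^*/8$ and, for any chosen $\delta'\in[0,\delta]$, a $\lambda_*$-rounding for the system with $s$ replaced by $s-\delta'$. This takes $\tilde O(d^{3/\ell}\mathcal W)$ operations and succeeds with high probability.*

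PROOF. Apply Theorem 3.4 with $M=2\lambda_*n$ and with $P$ the identity of the scalar block. By (6), $G(y)=s(y)/s(x)$ on $\mathcal S$, so we obtain $y\in\mathcal S$ with $s(y)\ge s^*/2$. Put $\delta=s(y)/4$ and $x'=(x+y)/2$. Even after $\delta'$ is subtracted, the slack at $x'$ is at least $S(x)/2$. By Lemma 3.3, $(x',4H)$ is a $2\lambda_*$-rounding of the new set. Now apply Theorem 3.5. $\square$

PROOF OF THEOREM 3.1. Choose $\ell\ge2$ with $\ell>3/\zeta$. After scaling the variables and the data, we may assume that $R=1$, $\|c\|_2\le1$ and $\sigma\le1$. Introduce one more variable $t$, and consider the system
$$S(x)+tI\succeq0,\qquad \|x\|_2\le1,\qquad u-t\ge0,\qquad u'-c^Tx\ge0. \tag{17}$$
The ball is a second-order block. Since $n\le d$, passing to (17) changes $d$ and $\mathcal W$ only by constant factors.

Initially let $u=4$ and $u'=2$. We check that the point $(x,t)=(0,2)$, with $H=2(n+1)I$, is a 6-rounding. The slack at this point is at least $I$. The scaled linear part of (17) therefore has spectral norm at most $\sqrt2$ on Euclidean unit vectors, which gives (4). Every feasible point has $-1\le t\le4$ and slack at most $5I$. The feasible set thus has Euclidean diameter less than 6, which gives (5). In particular we have a $\lambda_*$-rounding.

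We first apply Lemma 6.1 repeatedly to the constraint $u-t\ge0$, with $\delta'=\min\{\delta,u-\varepsilon\}$. If $x^*$ solves (3), then $(x^*,0)$ remains feasible in (17), so $s^*\ge u$. Hence $u=\varepsilon$ after $O(K)$ stages. Let $\hat z\le z^*$ be the minimum of $c^Tx$ over (17) at this time.

We then apply Lemma 6.1 repeatedly to $u'-c^Tx\ge0$, with $\delta'=\delta$. The feasible set stays nonempty, so its minimum remains $\hat z$. The quantity $s^*=u'-\hat z$ is initially at most 3, and is multiplied by at most $7/8$ in each stage. After $O(K)$ stages, the current point has
$$\|x\|_2\le1,\qquad S(x)\succeq-\varepsilon I,\qquad c^Tx\le u'\le z^*+\varepsilon .$$

Finally, give each stage failure probability $\eta$ divided by the number of stages. The powers of $\ln d$ are absorbed in $d^{\zeta-3/\ell}$, and the stated bound follows. $\square$
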